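# Local Minima of Spherical Sliced Optimal Transport: A Gap Theorem for Sampling Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical sliced transport distances serve as losses that move particles toward a target distribution. These losses are nonconvex, so an optimizer can only be expected to reach a local minimum. We describe such minima for Linear Spherical Sliced Optimal Transport (LSSOT) and for the Spherical Sliced Wasserstein distance (SSW) on $\mathbb S^2$, with an arbitrary smooth positive target. We prove that below a threshold independent of the number $N$ of particles, every local minimum is optimal up to constants at every scale. Its squared loss has the smallest possible order $N^{-3/2}$, its $\infty$-Wasserstein distance to the target is $O(N^{-1/2})$, and its particles are $cN^{-1/2}$-separated. Its smoothed particle counts have bounded error on caps of every size. For the uniform target and large $N$, all local minima lie below the threshold. Consequently, a number of local minimizations independent of $N$ samples any smooth positive density at these rates, from any initialization.

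## 1 Introduction

Sliced optimal transport compares spherical distributions through their projections onto great circles. Bonet et al. (2023) introduced the SSW distance, which solves a circular transport problem on each slice. Liu et al. (2024) linearized these circular problems to obtain LSSOT. They used it to regularize a spherical latent space toward the uniform distribution and to drive particle flows on $\mathbb S^2$. In computer graphics, minimizing a sliced distance is a standard way to generate evenly spaced, or *blue noise*, samples of a density (Paulin et al., 2020; Genest et al., 2024). All these uses depend on the quality of the configuration at which the optimizer stops.

The theory of this question mostly concerns Euclidean slices. Tanguy et al. (2025) study the landscape for discrete targets. Vauthier et al. (2025) show that critical points are $c/N$-separated, and ask whether optimized particles converge to the target. A recent second-order analysis (arXiv:2612.14031) proves a Frostman bound for weak limits of local minima. Smooth and stable spurious critical points have also been constructed (arXiv:2612.44910). These results do not describe a local minimum at the scale of its own particle spacing.

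Such descriptions exist for global minimizers of certain pair energies. Examples are optimal separation for Riesz energies (Dahlberg, 1978; Kuijlaars et al., 2007; Brauchart et al., 2014) and microscopic equidistribution for Coulomb gases (Rota Nodari and Serfaty, 2015). Their proofs use maximum principles or comparison with rearranged configurations. A local minimum allows no such comparison. Moreover, a sliced loss with a general target is not a pair energy, because sorting couples all the particles.

**Contributions.**

1. We prove a gap theorem for LSSOT and SSW with any smooth positive target on $\mathbb S^2$. A local minimum either has loss above a fixed constant or has loss within a constant factor of the global minimum.
2. In the second case, we obtain optimal-order bounds for the true spherical transport distance, the separation, and the counting error at every scale.
3. We exclude the first case for the uniform target and, with a mild restriction for LSSOT, for nearby targets. A continuation scheme then reaches the second case for every smooth positive target.

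## 2 Background

### 2.1 Circular Optimal Transport and Its Linearization

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\cdot|_{\mathbb T}$, and let $\operatorname{saw}(\theta)=\frac12-\{\theta\}$. For $\alpha\in\mathcal P(\mathbb T)$, put
$$F_\alpha(\theta)=\theta+\int\operatorname{saw}(\theta-\theta')\,d\alpha(\theta').$$
This is the lifted distribution function, normalized so that $F_\alpha(\theta)-\theta$ has mean zero. If $Q_\alpha$ is its generalized inverse, then $Q_\alpha-\mathrm{id}$ is the linear circular embedding of Díaz Martín et al. (2024). The circular transport distance (Delon et al., 2010) and its linearization are
$$W_2^2(\alpha,\beta)=\min_{h\in\mathbb R}\int_0^1|Q_\alpha(t-h)-Q_\beta(t)|^2dt,\qquad LCOT_2^2(\alpha,\beta)=\int_0^1|Q_\alpha-Q_\beta|_{\mathbb T}^2\,dt .$$

### 2.2 Spherical Slicing

Let $\sigma$ be the uniform probability measure on $\mathbb S^2$ and $\rho$ the geodesic distance. We identify densities with respect to $\sigma$ with measures.

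A slice $U\in V_2(\mathbb R^3)$ extends uniquely to a frame $g\in SO(3)$. Projection onto the slice is the longitude
$$\theta_g(x)=\tfrac1{2\pi}\arg\big((g^Tx)_1+i(g^Tx)_2\big)\in\mathbb T .$$
For $\mu\in\mathcal P(\mathbb S^2)$, the measure $\mu_g=(\theta_g)_\#\mu$ is defined for almost every $g$. With $dg$ the Haar probability measure,
$$LSSOT_2^2(\mu,\nu)=\int LCOT_2^2(\mu_g,\nu_g)\,dg,\qquad SSW_2^2(\mu,\nu)=\int W_2^2(\mu_g,\nu_g)\,dg .$$

## 3 Method

### 3.1 The Gap Theorem

Fix a set $\mathcal V$ of strictly positive probability densities that is compact in $C^\infty(\mathbb S^2)$. A single smooth positive density is an example.

**Definition 3.1.** For $X=(x_1,\dots,x_N)\in(\mathbb S^2)^N$, let $\mu_X=\frac1N\sum_i\delta_{x_i}$. The **loss** $\mathcal L_\nu(X)$ is either $LSSOT_2^2(\mu_X,\nu)$ or $SSW_2^2(\mu_X,\nu)$. For $0<t\le1$, a **$t$-bump** is a function $\varphi$ supported in a cap of radius $t$ with $\|\nabla^k\varphi\|_\infty\le t^{-k}$ for $0\le k\le4$.

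**Theorem 3.2 (Gap theorem).** *For either loss, there are $\varepsilon_0,c,C>0$, depending only on $\mathcal V$, with the following property. Let $\nu\in\mathcal V$, and let $X\in(\mathbb S^2)^N$ be a local minimizer of $\mathcal L_\nu$ with $\mathcal L_\nu(X)\le\varepsilon_0$. Then:*

*(i) $\mathcal L_\nu(X)\le CN^{-3/2}$;*

*(ii) $W_\infty(\mu_X,\nu)\le CN^{-1/2}$;*

*(iii) $\rho(x_i,x_j)\ge cN^{-1/2}$ for all $i\ne j$;*

*(iv) $\big|\sum_i\varphi(x_i)-N\int\varphi\,d\nu\big|\le C$ for every $t\in(0,1]$ and every $t$-bump $\varphi$.*

*Moreover, every configuration of $N$ points has loss at least $cN^{-3/2}$.*

**Remark 3.3.** All four orders are optimal. For (ii) and (iii), compare areas of caps. For (iv), take a very small bump around one particle.

Statement (ii) bounds every $W_p$ and the covering radius. In (iv), independent samples would have errors of order $t\sqrt N$ for $t\ge N^{-1/2}$.

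The theorem says more than the value of the loss can reveal. Moving one particle onto another preserves (i), with a larger constant, and destroys (iii).

### 3.2 Outline of the Proof

The full proof is in the Appendix. The loss is a nonlinear functional of the difference $D$ between the sliced distribution functions (Appendix A). Its quadratic part is a pair energy whose kernel behaves like minus an anisotropic distance (Appendix B). At a local minimum, the force on each particle vanishes and the Laplacian of the loss is nonnegative. Almost antipodal particles must be moved together in the second test, because the kernel is also singular at antipodes (Appendix C).

Suppose the particles approximate $\nu$ on all caps of radius $r$, where $N^{-1/2}\ll r\ll1$. We show that they also do so at radius $r/2$. This induction on scales follows the compactness method of Avellaneda and Lin (1987), with a planar Liouville theorem as the limiting statement (Appendix E).

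The main difficulty is the many-body remainder. Its a priori size is $r^2$ in the force and $r$ in the Laplacian, the same as the pair interaction. It also depends on distant particles.

The **new step** is to apply the Liouville theorem twice (Appendices D and F). Averaging over slices makes the remainder negligible near *most* points, so the blow-ups at those points are trivial. This improves $\|D\|_2^2=O(r^3)$ to $o(r^3)$. The improved bound makes the remainder negligible near *every* point, and a second blow-up closes the induction.

## 4 Applications

### 4.1 Uniform and Nearly Uniform Targets

The next result covers the uniformity regularizer, with the uniform measure itself as target.

**Theorem 4.1.** *There are $\varepsilon_1>0$ and $N_0$, depending only on $\mathcal V$, with the following property. Let $\nu\in\mathcal V$ satisfy $\|\nu-1\|_\infty\le\varepsilon_1$, and let $X$ be a local minimizer of $\mathcal L_\nu$ with $N\ge N_0$. If the loss is LSSOT and $\nu\not\equiv1$, assume also that no closed hemisphere contains more than $90\%$ of the particles. Then $\mathcal L_\nu(X)\le\varepsilon_0$, so (i)–(iv) hold.*

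The hemisphere condition keeps displacements away from the nonsmooth point of $|\cdot|_{\mathbb T}^2$.

### 4.2 Sampling an Arbitrary Smooth Density

**Corollary 4.2.** *Let $\nu$ be a smooth positive density. The following statements hold for either loss, with constants depending only on $\nu$.*

*(a) Let $X^0$ consist of $N$ independent samples from $\nu$. With probability at least $1-C/N$, every local minimizer with loss at most $\mathcal L_\nu(X^0)$ satisfies (i)–(iv).*

*(b) There are $m$ and $N_0$ with the following property for $N\ge N_0$. Put $\nu^j=(1-j/m)\sigma+(j/m)\nu$. Let $X^0$ be any local minimizer of $\mathcal L_\sigma$. For $1\le j\le m$, let $X^j$ be any local minimizer of $\mathcal L_{\nu^j}$ with $\mathcal L_{\nu^j}(X^j)\le\mathcal L_{\nu^j}(X^{j-1})$. Then $X^m$ satisfies (i)–(iv).*

## 5 Limitations and Future Work

The results concern $\mathbb S^2$, smooth positive targets, and the exact integral over slices. They do not cover finitely many slices or discrete targets. The constants come from compactness and are not explicit. We describe local minima but do not prove that a particular algorithm converges to one. We also leave open whether local minima above the threshold persist as $N\to\infty$ for targets far from uniform.

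## 6 Conclusion

Below a fixed loss level, local minimization of LSSOT or SSW gives samples that are optimal up to constants, both for the sliced loss and for true spherical transport. The guarantee holds for every smooth positive target on $\mathbb S^2$, down to the spacing between neighboring particles.

---

# Appendix

We enlarge $\mathcal V$ so that it is rotation invariant and contains $1$. Constants depend only on $\mathcal V$ and on any displayed subscripts. We write
$$\mu=\mu_X,\quad f=\mu-\nu,\quad \gamma=\|\nabla\nu\|_\infty,\quad E_t=e^{t^2\Delta},$$
$$\rho_*=\min(\rho,\pi-\rho),\quad \ell=\log\frac e{\sin\rho},\quad \Omega=\frac1\rho+\ell .$$
Fix a smooth cutoff $0\le\zeta\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

## A The Loss as a Functional on $SO(3)$

### A.1 Notation and Semicircle Estimates

For $g\in SO(3)$, write $u=ge_2$ and $p=ge_3$. Let $\mathcal M_g\subset u^\perp$ be the closed semicircle $\{\theta_g=0\}\cup\{\pm p\}$. Let $d$ be the bi-invariant metric on $SO(3)$ given by the rotation angle.

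Let $g^\theta$ be $g$ turned about $p$ so that $\theta_{g^\theta}=\theta_g-\theta$. For a function $v$ on $SO(3)$, write $v(g^\bullet)$ for $\theta\mapsto v(g^\theta)$ and $\bar v(g)$ for its mean. Put $v^\sharp=|v|+\overline{|v|}$, and use the same notation for functions on $\mathbb T$.

Define $s(g,y)=\operatorname{saw}(-\theta_g(y))$, with value $0$ at $y=\pm p$, and
$$D(g)=\int s(g,y)\,df(y).$$
Then $\bar D=0$, and $D(g^\theta)=F_{\mu_g}(\theta)-F_{\nu_g}(\theta)$ for almost every $g$. Off $\mathcal M_g$ we have $|\nabla_y^ks|\le C_k|p\times y|^{-k}$. Finally, for $0<\eta<1/10$, put
$$b_\eta(g,y)=\mathbf 1\{\rho(y,\mathcal M_g)\le2\eta\}+\min\Big(1,\frac{\eta}{|p\times y|}\Big).$$

**Lemma A.1.**

*(a) If $d(g,g')\le\eta$, then $|s(g,y)-s(g',y)|\le Cb_\eta(g,y)$. Also $b_\eta^\sharp\le Cb_\eta$, and $\int b_\eta\,dg=\int b_\eta\,d\sigma(y)\asymp\eta$.*

*(b) For $x\ne y$ and $\rho=\rho(x,y)$,*
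$$\int b_\eta(g,x)b_\eta(g,y)\,dg\le C\eta^2\Big(\frac1\rho+\log\frac e{\max(\eta,\sin\rho)}\Big).$$

*(c) If $\varepsilon\le\min(\frac12,\sin\rho)$, the frames with $\min(|p\times x|,|p\times y|)\le\varepsilon^2$ contribute at most $C\varepsilon\eta^2$ to this integral.*

*(d) For small $\rho(x,y)$, we have $\int|s(g,x)-s(g,y)|^2dg\ge c\rho(x,y)$.*

*Proof.* (a) We have $s(g',y)=s(g,y')$ with $\rho(y,y')\le\eta$. The gradient bound gives the first claim. Among the semicircles with a fixed pole $p$, the fraction passing within $2\eta$ of $y$ is at most $C\min(1,\eta/|p\times y|)$. This gives the other claims, since $|p\times y|^{-1}$ is integrable.

(b) Expand the product and average first with $p$ fixed. Three of the four terms are bounded by
$$C\int\min\Big(1,\frac\eta{|p\times x|}\Big)\min\Big(1,\frac\eta{|p\times y|}\Big)d\sigma(p),$$
which gives the logarithm.

The product of indicators requires $|u\cdot x|,|u\cdot y|\le2\eta$. These normals have measure at most $C\min(\eta,\eta^2/\sin\rho)$. For each such normal, a fraction at most $C(\pi-\rho+\eta)$ of the semicircles in $u^\perp$ passes within $2\eta$ of both points. The product of these bounds is at most $C\eta^2/\rho$.

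(c) On these frames, the displayed integral is at most $C\eta^2\varepsilon^2/\varepsilon$. In the indicator term, the normals have measure at most $C\eta^2/\varepsilon$, and the fraction of admissible poles is at most $C\varepsilon^2$.

(d) With probability at least $c\rho$, the middle third of $\mathcal M_g$ crosses the segment from $x$ to $y$. The two values of $s$ then differ by at least $\frac12$. ∎

The next lemma is a form of the injectivity theorem of Quellmalz et al. (2023).

**Lemma A.2.** *For any finite signed measure $f$ and any spherical harmonic $Y$ of degree $n\ge1$, we have $|\int Y\,df|\le C_Y\|D\|_1$.*

*Proof.* Let $Y_0=\operatorname{Im}(y_1+iy_2)^n$. The $n$th sine coefficient of the sawtooth is nonzero, so $\langle s(I,\cdot),Y_0\rangle\ne0$. Schur orthogonality gives
$$\int s(g,y)\,\langle Y,Y_0\circ g^{-1}\rangle\,dg=\frac{\langle s(I,\cdot),Y_0\rangle}{2n+1}\,Y(y).$$
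Both sides are continuous in $y$. Integrate against $f$. ∎

### A.2 Representation of the Loss

The sliced target has density
$$\nu_g(\theta)=\tfrac12\int_0^\pi\nu\big(g^\theta(\sin t,0,\cos t)^T\big)\sin t\,dt .$$
It is smooth in $(g,\theta)$, lies between $\min\nu$ and $\max\nu$, and has first derivatives $O(\gamma)$. Define $T$, $\Lambda$ and $a$ by
$$\int_0^{T(g,m)}\nu_g(\theta)\,d\theta=m,\qquad \Lambda(g,m)=\int_0^mT(g,m')\,dm',\qquad a(g)=\partial_mT(g,0).$$
Thus $\partial_mT\asymp1$, $|\partial_m^2T|\le C\gamma$, and $|\nabla_gT|\le C\gamma|m|$.

For a bounded function $\phi$ on $\mathbb T$, let
$$\Phi_g(\phi)=\int_0^1\Lambda(g^\theta,\phi(\theta)+h)\,d\theta,$$
where $h=0$ for LSSOT and $h$ is the minimizing constant for SSW. We use the following condition.

**(W)** The loss is SSW, or $\nu\equiv1$, or $\|D\|_\infty+2/N\le\frac12\min\nu$.

**Lemma A.3.** *We always have $c\|D\|_1^2\le\mathcal L_\nu\le C\|D\|_2^2$. Under (W), we have $\mathcal L_\nu\ge c\|D\|_2^2$ and*
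$$\tfrac12\mathcal L_\nu=\int\Phi_g(D(g^\bullet))\,dg. \tag{1}$$
*This formula remains valid after moving any two particles.*

*Proof.* Integrate $|Q_{\nu_g}(t)-\theta|$ over one period of the region between the graphs $t=F_{\nu_g}(\theta)$ and $t=F_{\mu_g}(\theta)+h$. The two orders of integration give
$$\tfrac12\int_0^1|Q_{\mu_g}(t-h)-Q_{\nu_g}(t)|^2dt=\int_0^1\Lambda(g^\theta,D(g^\theta)+h)\,d\theta .$$
This proves (1) for SSW. Since $\Lambda(g,m)\asymp m^2$, it also proves the upper bound for both losses.

We have $|Q_{\mu_g}-Q_{\nu_g}|\le\|D\|_\infty/\min\nu$. Hence (1) holds for LSSOT when $\|D\|_\infty\le\frac12\min\nu$. This is automatic if $\nu\equiv1$, and moving a particle changes $D$ by at most $1/N$. The lower bound under (W) follows from $\bar D=0$.

Finally, test $\mu_g-\nu_g$ against a periodic primitive of $\operatorname{sgn}D(g^\bullet)$ minus its mean. This gives $\|D(g^\bullet)\|_1\le2W_1\le2W_2\le2LCOT_2$ on each slice. ∎

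Primes on $\Phi_g$ denote derivatives in $\phi$. The nonlinear remainder is
$$\Gamma_g(\phi)=\Phi_g(\phi)-\tfrac12\Phi_g''(0)[\phi,\phi].$$

**Lemma A.4.** *We have $\Gamma_g'(0)=0$ and*
$$|\Phi_g''(\phi)[v_1,v_2]|\le C\int v_1^\sharp v_2^\sharp,\qquad |\Gamma_g''(\phi)[v_1,v_2]|\le C\gamma\int\phi^\sharp v_1^\sharp v_2^\sharp,$$
$$|\nabla_g\Phi_g'(\phi)[v]|+|\nabla_g\Gamma_g'(\phi)[v]|\le C\gamma\int\phi^\sharp|v| .$$
*If $v$ has mean zero, then $\Phi_g''(\phi)[v,v]\ge c\int v^2$.*

*Proof.* For SSW, the constant $h$ solves $\int T(g^\theta,\phi+h)\,d\theta=0$. Hence $|h|\le C\|\phi\|_1$, and implicit differentiation gives $|\nabla_gh|\le C\gamma\|\phi\|_1$. For either loss, with $q=\partial_mT(g^\theta,\phi+h)\asymp1$,
$$\Phi_g'(\phi)[v]=\int T(g^\theta,\phi+h)\,v,\qquad \Phi_g''(\phi)[v_1,v_2]=\int qv_1v_2-\iota\,\frac{\int qv_1\int qv_2}{\int q}. \tag{2}$$
Here $\iota=0$ for LSSOT and $\iota=1$ for SSW. The upper bounds follow from $|q-a(g^\theta)|\le C\gamma\phi^\sharp$, $|\nabla a|\le C\gamma$, and the bounds on $T$ and $h$. For the lower bound, use $\Phi_g''(\phi)[v,v]\ge\min_{h'}\int q(v-h')^2$. ∎

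## B The Quadratic Kernel

Define
$$K(x,y)=\int\Phi_g''(0)\big[s(g^\bullet,x),s(g^\bullet,y)\big]\,dg .$$
We identify kernels with integral operators. The quadratic part of (1) is $\frac12\langle Kf,f\rangle\asymp\|D\|_2^2$.

The kernel is symmetric and satisfies $K1=0$. It is Lipschitz by Lemma A.1(a). Substituting $g\mapsto Rg$ shows that $R\mapsto K(Rx,Ry)$ is bounded in $C^2(SO(3))$, uniformly in $x$ and $y$.

Let $\Psi^m$ denote the classical pseudodifferential operators of order $m$ on $\mathbb S^2$. We use these standard facts (Taylor, 2011, Chapters 7 and 13).

- **(P1)** Suppose a kernel is smooth off the diagonal. Suppose that near the diagonal, in polar coordinates $y=\exp_x(\rho\omega)$, it is $\rho^{q-2}$ times a smooth function of $(x,\omega,\rho)$, with $q\in\{1,2\}$. Then its operator is in $\Psi^{-q}$, and its principal symbol is the Fourier transform of the leading term.
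- **(P2)** For an integer $q\ge1$, an operator in $\Psi^{-q}$ has an integrable kernel that is smooth off the diagonal. Its $k$th derivatives are continuous if $k<q-2$, are $O(1+|\log\rho|)$ if $k=q-2$, and are $O(\rho^{q-2-k})$ if $k>q-2$.
- **(P3)** Orders add under composition, and a commutator has one order less. Elliptic operators have parametrices, and those with positive principal symbol satisfy Gårding's inequality. Operators in $\Psi^m$ map $H^s$ to $H^{s-m}$ and the Hölder–Zygmund space $C_*^s$ to $C_*^{s-m}$, for all real $s$.

We also use an elementary formula. If $A$ is smooth and even on the unit circle, integration in polar coordinates on $\mathbb R^2$ gives
$$\Big(\frac{A(\xi/|\xi|)}{|\xi|}\Big)^{\wedge}(k)=\frac{2\pi A(k^\perp/|k|)}{|k|}. \tag{3}$$

**Proposition B.1.**

*(a) $K$ is $C^1$ off the diagonal, and $|\nabla^kK|\le C_k\rho_*^{1-k}$ for $k\ge2$. The function $K\nu$ is smooth.*

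*(b) The operator $G=-\Delta K$ has kernel*
$$G(x,\exp_x\rho\omega)=\frac{A(x,\omega)}\rho+O(\ell),$$
*where $A\asymp1$ is smooth and even in $\omega$.*

*(c) For every finite signed measure $f$ of mass zero, every $t>0$, and every bump $\varphi$,*
$$\Big|\int\varphi\,df\Big|+t^2\|E_tf\|_\infty\le C\|\nabla Kf\|_\infty,\qquad \langle Kf,f\rangle\ge c\|f\|_{H^{-3/2}}^2 .$$

*Proof.* Let $J$ be composition with the antipodal map, and put $\mathcal A^m=\Psi^m+J\Psi^m$. The operators $L_k=(e_k\times y)\cdot\nabla$ commute with $J$ and satisfy $\sum_kL_k^2=\Delta$.

The function $s(g,\cdot)$ jumps by $-1$ across $\mathcal M_g$ in the direction $u$. Elsewhere its gradient is $(p\times y)/(2\pi|p\times y|^2)$. Integration by parts gives
$$\int s(g,y)L_k\varphi\,d\sigma=M_k\varphi(g)-B_k^1\varphi(p),$$
where
$$M_k\varphi(g)=\frac1{4\pi}\int_{\mathcal M_g}u\cdot(e_k\times y)\,\varphi\,d\mathcal H^1,\qquad B_k^a\varphi(p)=\int a(g_{p,y})\frac{(e_k\times y)\cdot(p\times y)}{2\pi|p\times y|^2}\,\varphi\,d\sigma .$$
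Here $g_{p,y}$ is the frame with pole $p$ whose semicircle contains $y$, and $B_k^1$ has weight $1$ in place of $a$.

The coarea formula gives $\overline{aM_k\varphi}=B_k^a\varphi$. In polar coordinates about $p$, the kernels of $B_k^a$ and $B_k^1$ are $1/\sin\rho$ times functions smooth up to $\rho=0$ and $\rho=\pi$. Both operators therefore lie in $\mathcal A^{-1}$. Expanding (2) at $\phi=0$ yields
$$L_k^*KL_l\in M_k^*aM_l+\mathcal A^{-2}. \tag{4}$$

Parametrize pairs $(x,y)$ by the normal $u$ of their great circle and their positions on it. Then $d\sigma(x)\,d\sigma(y)$ is a constant multiple of $\sin\rho\,d\mathcal H^1(x)\,d\mathcal H^1(y)\,d\sigma(u)$. Hence $M_k^*aM_l$ has kernel
$$c\,\frac{\big(u\cdot(e_k\times x)\big)\big(u\cdot(e_l\times y)\big)}{\sin\rho}\int_{\rho-\pi}^0\tilde a(x,\omega,t)\,dt,\qquad y=\exp_x\rho\omega,\quad u=x\times\omega .$$
Here $\tilde a(x,\omega,t)$ is the sum of $a$ over the two frames with semicircle $\{x\cos t'+\omega\sin t':t\le t'\le t+\pi\}$. The integral vanishes at $\rho=\pi$, so (P1) gives $M_k^*aM_l\in\Psi^{-1}+\mathcal A^{-2}$.

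It follows from (4) that $\Delta K\Delta\in\Psi^1+\mathcal A^0$. Since $K$ is symmetric and kills constants, $K\in\Psi^{-3}+\mathcal A^{-4}$. This proves (a).

Next, $G=\sum_kL_k^*KL_k+\sum_kL_k^*[L_k,K]$, and the second sum lies in $\mathcal A^{-2}$. The numerator of the displayed kernel sums over $k=l$ to $\cos\rho$. This proves (b), with $A=c\int_{-\pi}^0\tilde a\,dt$. Reversing $\omega$ gives the same family of semicircles, so $A$ is even.

By (3), modulo $\mathcal A^{-4}$ the operator $K$ is elliptic with positive principal symbol. A parametrix $P\in\Psi^3$ therefore satisfies $PK-I\in\mathcal A^{-1}$, so
$$\|f\|_{C_*^{-2}}\le C\|Kf\|_{C_*^1}+C\|f\|_{C_*^{-3}} .$$
The same identity shows that null vectors of $K$ are smooth. By Lemma A.2 they are constant. Since $C_*^{-2}$ embeds compactly in $C_*^{-3}$, the last term can be dropped for $f$ of mass zero. All operators depend continuously on $\nu$, so the constant is uniform on $\mathcal V$.

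The function $Kf$ has mean zero, and thus $\|f\|_{C_*^{-2}}\le C\|\nabla Kf\|_\infty$. This gives the heat bound in (c). It also gives the bump bound, because $C_*^{-2}$ is dual to $B^2_{1,1}$ and
$$\|\varphi\|_{B^2_{1,1}}\le C\|\varphi\|_1^{1/2}\|\varphi\|_{W^{4,1}}^{1/2}\le C .$$

Finally, Gårding's inequality gives $\langle Kf,f\rangle\ge c\|f\|_{H^{-3/2}}^2-C\|f\|_{H^{-2}}^2$. Absorb the high harmonics in the last term, and bound the finitely many others by Lemma A.2. ∎

## C Optimality Conditions

In this section, $X$ is a local minimizer satisfying (W).

For a set $S$ of one or two indices, put $v(g)=\frac1N\sum_{i\in S}s(g,x_i)$ and $\widetilde D=D-v$. Rotating these particles by $R$ replaces $v(g)$ by $v(R^{-1}g)$. For $H=\Phi$ or $H=\Gamma$, let
$$\mathcal N_H(R)=\int H_g\big(\widetilde D(g^\bullet)+v(R^{-1}g^\bullet)\big)\,dg .$$
Write $\dot v=v(Rg^\bullet)-v(g^\bullet)$ and $v_t=v(g^\bullet)+t\dot v$. Substituting $g\mapsto Rg$ in $\mathcal N_H(R)-\mathcal N_H(I)$ gives
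$$\begin{aligned}&\mathcal N_H(R)+\mathcal N_H(R^{-1})-2\mathcal N_H(I)\\&\quad=-\int\!\!\int_0^1\Big(H'_{Rg}\big(\widetilde D(Rg^\bullet)+v_t\big)-H'_g\big(\widetilde D(g^\bullet)+v_t\big)\Big)[\dot v]\,dt\,dg .\end{aligned}\tag{5}$$
This identity transfers one difference to the other particles and the target. It avoids the nonintegrable weight $|\nabla\theta_g|^2$.

**Lemma C.1.** *The particles are distinct.*

*Proof.* Suppose $n\ge1$ other particles coincide with $x_i$. Take $S=\{i\}$, and let $R$ be a rotation through $\eta$ about an axis orthogonal to $x_i$. Then
$$\widetilde D(Rg^\bullet)-\widetilde D(g^\bullet)=n\dot v+O\Big(\int_{y\ne x_i}b_\eta(g^\bullet,y)\,d(\mu+\sigma)\Big).$$
By Lemmas A.1 and A.4, expression (5) with $H=\Phi$ is at most $-c\eta/N^2+O_X(\eta^2\log(1/\eta))$. This is negative for small $\eta$, contradicting local minimality. ∎

Let $\lambda=\min(1/N,\min_{i\ne j}\rho(x_i,x_j))$. Call $i$ and $j$ *twins* if $\rho(x_i,-x_j)<\lambda/4$. Each index has at most one twin. A *cluster* is a pair of twins or a single index without a twin.

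Let $\mu^i$ be $\mu$ with the cluster of $i$ removed. Define the force and the potential by
$$w(x)=\int_{y\ne x}\nabla_xK(x,y)\,df(y),\qquad V_i=\int G(x_i,y)\,d(\mu^i-\nu)(y).$$
Then $w=\nabla Kf$ almost everywhere. To measure the nonlinear terms, put
$$D_*=\|D\|_\infty+\frac1N,\qquad D_\eta=\Big(\sup_{d(\cdot,g')\le\eta}|D(g')|\Big)^\sharp+\frac1N,$$
$$\mathcal R_i=\limsup_{\eta\to0}\frac1{\eta^2}\iint D_\eta(g)\,b_\eta(g,x_i)\,b_\eta(g,y)\,dg\,d(\mu^i+\sigma)(y).$$
Lemma A.1(b) gives
$$\mathcal R_i\le CD_*\int\Omega(x_i,y)\,d(\mu^i+\sigma)(y). \tag{6}$$

**Proposition C.2.** *For every index $i$ and every cluster $S$,*
$$|w(x_i)|\le\frac CN+CD_*\min(D_*,\mathcal R_i), \tag{7}$$
$$\sum_{i\in S}V_i\le\frac CN+C\gamma\sum_{i\in S}\mathcal R_i. \tag{8}$$

*Proof.* First move only $x_i$. The gradient of $\frac12\langle Kf,f\rangle$ is $w(x_i)/N+O(N^{-2})$. Lemma A.4 gives $|\Gamma_g'(\phi)[v]|\le C\int(\phi^\sharp)^2v^\sharp$. A rotation through $\eta$ therefore changes $\mathcal N_\Gamma$ by at most
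$$\frac CN\int D_\eta^2\,b_\eta(g,x_i)\,dg .$$
Divide by $\eta$ and let $\eta\to0$. Local minimality and Lemma A.1(a) give both bounds in (7).

Next rotate a cluster rigidly through $\eta$ about each coordinate axis. No other particle is equal or antipodal to a member of the cluster, so the quadratic part is twice differentiable in $\eta$. Its three second derivatives sum to
$$-\frac1N\sum_{i\in S}V_i+O(N^{-2}).$$
By (5) and Lemmas A.1(a) and A.4, the second differences of $\mathcal N_\Gamma$ have absolute value at most $\eta^2\big(C\gamma N^{-1}\sum_{i\in S}\mathcal R_i+o(1)\big)$. The total second differences are nonnegative, which gives (8). ∎

We measure close pairs by
$$I(t)=\max_i\frac1N\sum_{0<\rho(x_i,x_j)\le t}\frac1{\rho(x_i,x_j)} .$$

**Lemma C.3.** *If $x_k$ is a particle nearest to $x\in\mathbb S^2$, then*
$$\frac1N\sum_{j\ne k,\ \rho(x,x_j)\le t}\frac1{\rho(x,x_j)}\le2I(2t). \tag{9}$$
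*For $1/N\le t\le1$,*
$$\int_{\rho_*(x_i,y)\le t}\ell(x_i,y)\,d\mu^i(y)\le C\sqrt t\,I(2t)+C\frac{\log(2N)}N. \tag{10}$$

*Proof.* Inequality (9) follows from $\rho(x_k,x_j)\le2\rho(x,x_j)$.

For (10), use $\ell\le C\sqrt t/\rho_*$, the definition of $I$, and (9) at $x=-x_i$. This handles all particles except the one nearest to $-x_i$. If that particle belongs to $\mu^i$, it is at distance at least $\lambda/4$ from $-x_i$, so it contributes at most $N^{-1}\log(C/\lambda)$. Conclude using $1/(N\lambda)\le\max(1,I(2t))$. ∎

## D Estimates at a Good Scale

Put
$$[f]_t=t^{-2}\sup_{t\text{-bumps }\varphi}\Big|\int\varphi\,df\Big|,\qquad \Sigma(t)=\sum_{n\ge0,\ 2^nt\le1}2^nt\,[f]_{2^nt}.$$
Call $r$ **good** if $r\le r_0$ and $[f]_r\le\delta$. The small constants $r_0$ and $\delta$ are fixed in the next two proofs. The constants $C$ there do not depend on them.

**Lemma D.1.** *Let $r$ be good for an arbitrary configuration.*

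*(a) Every cap of radius $r$ contains a particle, so $N\ge cr^{-2}$. For $r\le t\le1$, we have $\mu(B(x,t))\le Ct^2$ and $[f]_t\le C\delta$.*

*(b) $D_*\le C(r+\Sigma(r))$, and (W) holds.*

*(c) Let $r\le t\le1$. Suppose $\varphi$ vanishes where $\rho_*(x,\cdot)\le t$ and satisfies $|\nabla^k\varphi|\le\rho_*(x,\cdot)^{-1-k}$ for $k\le4$. Then $|\int\varphi\,df|\le C\Sigma(t)$.*

*Proof.* For (a), test against a nonnegative $r$-bump, and use a partition of unity at scale $r$.

For (b), the $Cr$-neighborhood of $\mathcal M_g$ has $(\mu+\nu)$-mass $O(r)$. On its complement, take a Whitney partition of unity. At each dyadic scale $t'\ge r$, it splits $s(g,\cdot)$ into $O(1/t')$ bounded multiples of $t'$-bumps. Summing proves the bound on $D_*$. In particular $D_*\le C(r_0+\delta)$, which gives (W) for small $r_0$ and $\delta$.

For (c), take a Whitney partition around $\{x,-x\}$. At scale $t'$ there are $O(1)$ pieces, each $O(1/t')$ times a $t'$-bump. ∎

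**Proposition D.2.** *Let $r$ be good for a local minimizer. Then:*

*(a) $\|w\|_\infty\le Cr^2$ and $D_*\le Cr$. Moreover, $[f]_t$ and $\|E_tf\|_\infty$ are at most $Cr^2/t^2$, and $\Sigma(t)\le Cr^2/t$.*

*(b) $I(t)\le Ct$ for $t\ge r$, and $|V_i|\le Cr$.*

*(c) $|w(x)-w(x')|\le Cr\rho(x,x')+C/N$ whenever $\rho(x,x')\le r$.*

*(d) $W_\infty(\mu,\nu)\le Cr$, and*
$$\|D\|_2^2\le Cr^2\int_0^\infty\|E_tf\|_1\,dt\le Cr^3. \tag{11}$$

*Proof.* (a) View gradients as vectors in $\mathbb R^3$. For $\rho(x,x')\le r$, split the integral for $w(x)-w(x')$ with the cutoff $\zeta(\rho_*(x,\cdot)/4r)$. The near part is $O(r^2)$, because $\nabla K$ is bounded. The far part is $O(\rho(x,x')\Sigma(r))$ by Lemma D.1(c).

Every point is within $r$ of a particle. Thus (7) and Lemma D.1 give
$$\|w\|_\infty\le C\big(r^2+\Sigma(r)^2\big).$$
On the other hand, Proposition B.1(c) gives $[f]_t\le C\min(\delta,\|w\|_\infty t^{-2})$ for $t\ge r$. Summing over dyadic scales gives $\Sigma(r)^2\le C\delta\|w\|_\infty$. For small $\delta$ we can absorb this term, so $\|w\|_\infty\le Cr^2$. The other bounds follow.

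(b) Split $V_i$ with $\zeta(\rho_*(x_i,\cdot)/r)$. The far part is $O(\Sigma(r))=O(r)$, and the near integral against $\nu$ is $O(r)$. Lemma D.1(a) gives $I(t)\le I(r)+Ct$ for $t\ge r$. Proposition B.1(b) and (10) now give
$$V_i\ge\frac cN\sum_{0<\rho(x_i,x_j)\le r}\frac1{\rho(x_i,x_j)}-C\sqrt r\,I(r)-Cr,\qquad |V_i|\le C(I(r)+r).$$
Similarly, (6) gives $\mathcal R_i\le Cr(1+I(r))$. Apply (8) to the cluster of an index attaining $I(r)$. The result is $cI(r)\le C\sqrt r\,I(r)+Cr$. For small $r_0$, this proves (b).

(c) In the near part used in (a), the integrand is at most $C\min(1,\rho(x,x')/\rho_*(x,y))$. The particles nearest to $x$ and to $-x$ contribute $O(1/N)$. The other particles contribute $O(r\rho(x,x'))$ by (9) and (b), and so does $\nu$.

(d) A signed measure $h$ of mass zero satisfies $h=\operatorname{div}\Xi$, where $\Xi=-\int_0^\infty4t\,\nabla E_tE_th\,dt$. The heat gradient bound gives
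$$\|\Xi\|_q\le C\int_0^\infty\|E_th\|_q\,dt,\qquad q=1,\infty .$$
Take $h=f$ and $q=1$. Since $\langle Kf,f\rangle\le\|w\|_\infty\|\Xi\|_1$ and $\|E_tf\|_1\le\min(2,Cr^2/t^2)$, we obtain (11).

Next let $\kappa$ be a smooth zonal probability kernel equal to $O(r^{-2})$ times an $r$-bump. Convolution with $\kappa$ moves mass by at most $r$, and $\|\kappa*f\|_\infty\le C\delta$. For small $\delta$, both $\kappa*\mu$ and $\kappa*\nu$ are therefore bounded below.

Taking $h=\kappa*f$ gives $\|\Xi\|_\infty\le Cr$. The flow of $\Xi/\big((1-t)\kappa*\mu+t\kappa*\nu\big)$, for $0\le t\le1$, transports one density to the other (Moser, 1965). It moves points by at most $Cr$. ∎

The bound $\mathcal R_i=O(r)$ obtained so far has the same order as $V_i$. To improve it, define
$$Z(x)=\frac1r\int D^\sharp(g)\Big(1+\frac r{r^2+(u\cdot x)^2}\Big)dg .$$
We have $Z(x')\le C_MZ(x)$ when $\rho(x,x')\le Mr$. Fubini's theorem and Cauchy–Schwarz give
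$$\int Z\,d\sigma\le Cr^{-1}\|D\|_2,\qquad \sup Z\le Cr^{-3/2}\|D\|_2. \tag{12}$$

**Proposition D.3.** *For every $\varepsilon>0$ there are $r_\varepsilon,C_\varepsilon>0$ such that, whenever $r\le r_\varepsilon$ is good for a local minimizer,*
$$\mathcal R_i\le r\big(\varepsilon+C_\varepsilon Z(x_i)\big)\quad\text{for all }i.$$

*Proof.* **Step 1: $D$ is controlled by its local averages.** Let $r\le\varepsilon'\le1/10$ and $\tau=\varepsilon'r$. Fix $g$, and suppose $d(g',g^\tau)\le\varepsilon'\tau$. Then $d(g,g')\le r$.

If $|p\times y|\ge\varepsilon'$, then $\theta_g(y)-\theta_{g'}(y)\in[0,2\tau]$ modulo $1$. Since $\operatorname{saw}(\theta)+\theta$ is nondecreasing, $s(g',y)\ge s(g,y)-2\tau$ for these $y$.

The remaining particles change $D$ by at most $C\int_{|p\times y|<\varepsilon'}b_r\,d\mu\le C\varepsilon'r$. The target changes it by $O(\tau)$. Hence $D(g')\ge D(g)-C\varepsilon'r$.

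Using $g^{-\tau}$ instead gives $D(g')\le D(g)+C\varepsilon'r$ on a second ball. Averaging over the two balls yields
$$|D(g)|\le C\varepsilon'r+C_{\varepsilon'}r^{-3}\int_{B(g,r)}|D| .$$
The maps $g\mapsto g^\theta$ are isometries, and $1/N\le Cr^2$. Therefore, for every ball $B$ of radius $r$ and every $\eta\le r$,
$$\sup_BD_\eta\le C\varepsilon'r+C_{\varepsilon'}r^{-3}\int_{3B}D^\sharp. \tag{13}$$

**Step 2: degenerate positions.** Write $x=x_i$, and assume $r\le\varepsilon\le\frac12$. By Lemma D.1(a), (10), and Proposition D.2(b),
$$\int_{\sin\rho(x,y)<\varepsilon}\Omega\,d(\mu^i+\sigma)\le C\varepsilon .$$
These $y$ contribute at most $C\varepsilon r$ to $\mathcal R_i$. For the other $y$, the frames in Lemma A.1(c) also contribute at most $C\varepsilon r$.

**Step 3: the remaining positions.** For $z=x$ and $z=y$ we now have
$$\eta^{-1}b_\eta(g,z)\le C_\varepsilon\,j(g,z),\qquad j(g,z)=1+\eta^{-1}\mathbf 1\{|u\cdot z|\le2\eta\}.$$
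Cover $SO(3)$ by balls $B$ of radius $r$ whose triples have bounded overlap. Let $u_B$ be the normal at the center of $B$, and put $j_B(z)=1+r^{-1}\mathbf 1\{|u_B\cdot z|\le2r\}$.

Within $B$, the normal ranges over a cap of radius $r$. For each normal, the pole ranges over an arc of length $O(r)$. One indicator restricts the normal to area $O(\eta r)$, and both restrict it to area $O(\eta^2/\varepsilon)$. Thus, for $\eta\le r/2$,
$$\int_Bj(g,x)j(g,y)\,dg\le C_\varepsilon r^3j_B(x)j_B(y).$$

Lemma D.1(a) gives $\int j_B\,d(\mu+\sigma)\le C$, and volume comparison gives $\sum_Br^3j_B(x)\le C$. Also $j_B(x)\le C\big(1+r/(r^2+(u\cdot x)^2)\big)$ throughout $3B$. Multiplying by (13) and summing over $B$, we obtain
$$\mathcal R_i\le C\varepsilon r+C_\varepsilon\varepsilon'r+C_\varepsilon C_{\varepsilon'}\,rZ(x).$$
Choose $\varepsilon'$ small in terms of $\varepsilon$, and rename $\varepsilon$. ∎

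## E A Liouville Theorem in the Plane

Constants in this section may depend on the objects considered. An **admissible system** consists of the following data.

1. A kernel $G(\xi)=A(\xi/|\xi|)/|\xi|$, with $A$ smooth, even and positive.
2. A measure $\mu\ge0$ on $\mathbb R^2$ with $\sup_\xi\int_{|\xi-\xi'|<1}|\xi-\xi'|^{-1}d\mu(\xi')<\infty$.
3. A constant $m>0$ such that $f=\mu-m\,d\xi$ satisfies $|\int\varphi\,df|\le C$ for Euclidean bumps of all radii.
4. A bounded, Lipschitz, curl-free field $w$ that vanishes on $\operatorname{supp}\mu$ and satisfies $\operatorname{div}w=-V$, where
$$V=\lim_{M\to\infty}(G\zeta_M)*f,\qquad \zeta_M=\zeta(|\cdot|/M).$$

By 2 and 3, this limit is uniform, with error $O(1/M)$, and $V$ is bounded.

**Proposition E.1.** *Suppose two admissible systems, indexed by $\pm$, satisfy*
$$\sum_\pm\int\chi V^\pm d\mu^\pm\le0\qquad\text{for all }0\le\chi\in C_c^\infty(\mathbb R^2). \tag{14}$$
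*Then $f^+=f^-=0$.*

*Proof.* Inequality (14) extends to nonnegative Schwartz functions. Since $w\mu=0$ and $\int(\chi V-\nabla\chi\cdot w)\,d\xi=0$, it becomes
$$\sum_\pm\int(\chi V^\pm-\nabla\chi\cdot w^\pm)\,df^\pm\le0. \tag{15}$$
We estimate each summand and suppress the sign.

Let $\Pi_j$, $j\in\mathbb Z$, be a radial Littlewood–Paley partition with nonnegative multipliers supported in $2^{j-1}\le|k|\le2^{j+1}$. Let $S_j$ be the corresponding low-pass operators.

Decomposing into bumps shows that $|\int\varphi(\cdot/t)\,df|$ is bounded by a fixed Schwartz seminorm of $\varphi$, uniformly in $t$ and under translations. In particular,
$$\|S_jf\|_\infty\le C4^j\qquad(j\in\mathbb Z). \tag{16}$$

Put $G_j=\Pi_jG$ and $K_j=(-\Delta)^{-1}G_j$. These are even Schwartz functions, and
$$\Pi_jV=G_j*f,\qquad \Pi_jw=\nabla K_j*f .$$
As $j\to\infty$, we have $S_jw\to w$ uniformly. Also $S_jV\to V$ boundedly at every point. This follows from condition 2 and the bound $|S_j(G\zeta_M)(\xi)|\le C_M|\xi|^{-1}(1+|\xi|)^{-3}$ for $j\ge0$.

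Choose a real Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in the unit ball. For $J<0$, set $R=2^{-J}$, $\psi_R=\psi(\cdot/R)$, and $\chi=\psi_R^2$.

The low frequencies contribute $-\int\operatorname{div}(\chi S_Jw)\,df$ to (15). Since $w$ is bounded, the integrand is $R^{-1}$ times a function at scale $R$ with bounded Schwartz seminorms. This contribution is $O(1/R)$.

After symmetrization, frequency $j>J$ contributes
$$\langle G_j*(\psi_Rf),\psi_Rf\rangle+\iint B_j\,df\,df,$$
where
$$B_j(x,y)=\tfrac12(\psi_R(x)-\psi_R(y))^2G_j(x-y)-\tfrac12(\nabla\chi(x)-\nabla\chi(y))\cdot\nabla K_j(x-y).$$
By (3), the first term is at least $c2^{-j}\|\Pi_j(\psi_Rf)\|_2^2$.

With $\varpi(x)=(1+|x|/R)^{-2}$, the mean value theorem and Schwartz decay give
$$|B_j(x,y)|\le CR^{-2}2^{-j}(1+2^j|x-y|)^{-3}\varpi(x)\varpi(y).$$
In each variable, $B_j$ has spectrum in $|k|\le3\cdot2^j$. We may therefore replace both copies of $f$ by $S_{j+2}f$. Young's inequality gives
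$$\Big|\iint B_j\,df\,df\Big|\le Ce_j(R),\qquad e_j(R)=2^{-3j}R^{-2}\int\varpi^2|S_{j+2}f|^2 .$$
We have $e_j(R)\le C2^{-|j|}$. For $j<0$ this follows from (16). For $j\ge0$, apply (16) to one factor and use $R^{-2}\int\varpi^2|S_{j+2}f|\le C$.

Inequality (15) now implies
$$\sum_\pm\sum_{j>J}2^{-j}\|\Pi_j(\psi_Rf^\pm)\|_2^2\le\frac CR+C\sum_\pm\sum_{j>J}e_j^\pm(R). \tag{17}$$
The right side is bounded. Letting $R\to\infty$ and using Fatou's lemma shows that every $\Pi_jf$ lies in $L^2$.

For $l<j$, the difference $S_{j+2}f-S_lf$ therefore lies in $L^2$. By (16), $\limsup_{R\to\infty}e_j(R)\le C_j16^l$. Letting $l\to-\infty$ gives $e_j(R)\to0$ for each $j$.

By dominated convergence, the right side of (17) tends to zero. Hence every $\Pi_jf$ vanishes, and (16) gives $f=0$. ∎

## F Passing to the Next Scale

Consider a sequence of targets in $\mathcal V$ and local minimizers with good scales $r$ such that
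$$r\to0,\qquad Nr^2\to\infty. \tag{18}$$
We omit the sequence index.

**Lemma F.1.** *Let $z$ be a sequence of points with $Z(z)\to0$. In the charts $\xi\mapsto\exp_z(r\xi)$, the measures $r^{-2}f$ converge vaguely to zero.*

*Proof.* It suffices to prove this along a further subsequence of any subsequence. After rotating and extracting, assume that $z$ is fixed and that the targets converge in $C^\infty$. Use the two charts $\iota_\pm(\xi)=\pm\exp_z(r\xi)$.

Since $Z$ is even, Proposition D.3 shows that, for every fixed $M$,
$$\max_{\rho_*(x_i,z)\le Mr}\mathcal R_i=o(r). \tag{19}$$

**Measures.** By Lemma D.1(a), the rescaled measures $r^{-2}\mu$ have vague subsequential limits $\mu^\pm$. The rescaled targets converge to positive constant densities $m^\pm$. Conditions 2 and 3 of admissibility follow from (9), Proposition D.2(a,b), and $Nr^2\to\infty$.

**Forces.** By Proposition D.2(a,c), the rescaled fields $r^{-2}w$ are uniformly bounded and Lipschitz up to an error tending to zero. Along a subsequence, they converge locally uniformly to bounded Lipschitz fields $w^\pm$. These are limits of gradients, so they are curl-free. By (7) and (19), $w^\pm$ vanishes on $\operatorname{supp}\mu^\pm$.

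**Kernels.** Proposition B.1(b) gives kernels $G^\pm$ satisfying condition 1 such that, uniformly for distinct $\xi,\xi'$ in bounded sets,
$$rG(\iota_\pm\xi,\iota_\pm\xi')=(1+o(1))G^\pm(\xi-\xi')+O(r\ell),\qquad rG(\iota_\pm\xi,\iota_\mp\xi')=O(r\ell).$$
The terms $r\ell$ tend to zero in $L^1_{\rm loc}(d\xi)$, uniformly for bounded $\xi'$. Lemma D.1(c) and Proposition D.2(a) control the far field:
$$\frac1r\Big|\int G(x,y)\Big(1-\zeta\Big(\frac{\rho_*(x,y)}{Mr}\Big)\Big)df(y)\Big|\le\frac CM. \tag{20}$$
Pass to the limit in the distributional identity $\operatorname{div}w=-Gf$, and then let $M\to\infty$. This gives $\operatorname{div}w^\pm=-V^\pm$. Both systems are therefore admissible.

**Stability.** Fix $0\le\chi\in C_c^\infty$, and let $\xi_i$ be the coordinate of $x_i$ in its chart. Twins have coordinates differing by $O(1/(Nr))$, and $|V_i|\le Cr$. Multiply (8) by the value of $\chi$ at one member of the cluster, and sum over the $O(Nr^2)$ relevant clusters. By (19),
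$$\frac1{Nr^2}\sum_i\chi(\xi_i)\frac{V_i}r\le o(1). \tag{21}$$

Fix $M,\Theta\ge1$. By (10), the logarithmic terms within distance $2Mr$ of $\pm x_i$ contribute $o(1)$ to $V_i/r$. Replacing the positive kernel $G^\pm$ by $\min(G^\pm,\Theta)$ can only decrease the sum over particles. Adding its diagonal term then costs $\Theta/(Nr^2)=o(1)$.

Write $\mu_r^\pm$ for the rescaled empirical measures. Together with (20), these observations give
$$\frac{V_i}r\ge\big((\min(G^\pm,\Theta)\zeta_M)*\mu_r^\pm\big)(\xi_i)-m^\pm\int G^\pm\zeta_M\,d\xi-\frac CM-o(1).$$
The truncated kernel is continuous and compactly supported, so we can pass to the limit in (21). Letting $\Theta\to\infty$ and then $M\to\infty$ gives (14). Proposition E.1 finishes the proof. ∎

**Proposition F.2.** *There are $r_1\in(0,r_0]$ and $M_1$ with the following property. If $r\le r_1$ is good for a local minimizer and $Nr^2\ge M_1$, then $r/2$ is good.*

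*Proof.* Otherwise there is a sequence satisfying (18) with $[f]_{r/2}>\delta$.

By (11) and (12), $\int Z\,d\sigma\le Cr^{1/2}$. The sets $\mathcal E=\{Z\le r^{1/4}\}$ therefore have measure tending to $1$.

Fix $\tau>0$. Lemma F.1 applies to every sequence of points in $\mathcal E$. The rescaled heat kernels are equicontinuous with Gaussian tails, and $|f|(B(x,r))\le Cr^2$. Hence $\sup_{\mathcal E}|E_{\tau r}f|\to0$. Since $\|E_{\tau r}f\|_\infty\le C\tau^{-2}$, it follows that $\|E_{\tau r}f\|_1\to0$.

These norms are dominated by $\min(2,C\tau^{-2})$. Thus (11) improves to
$$\|D\|_2^2\le Cr^3\int_0^\infty\|E_{\tau r}f\|_1\,d\tau=o(r^3).$$
By (12), $\sup Z\to0$. Lemma F.1 now applies to *every* sequence of points.

Apply it at the centers of bumps witnessing $[f]_{r/2}>\delta$. After rescaling, these bumps are equicontinuous and supported in a fixed disk. Their integrals against $r^{-2}f$ therefore tend to zero, a contradiction. ∎

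## G Proofs of the Main Results

### G.1 Proof of Theorem 3.2

The $r_1$-bumps form a precompact subset of $C(\mathbb S^2)$. They can thus be approximated uniformly by finitely many polynomials. Since $|f|(\mathbb S^2)\le2$, Lemmas A.2 and A.3 give $\varepsilon_0>0$ such that $r_1$ is good for every configuration with loss at most $\varepsilon_0$.

For a local minimizer, apply Proposition F.2 repeatedly until reaching a good scale $r$ with $Nr^2<M_1$. Lemma D.1(a) gives $r\asymp N^{-1/2}$.

Proposition D.2(d) and Lemma A.3 give (i) and (ii), and Proposition D.2(a) gives (iv). If $\rho(x_i,x_j)\le r$, then $1/(N\rho(x_i,x_j))\le I(r)\le Cr$. This proves (iii).

It remains to prove the lower bound, which is analogous to the discrepancy bound of Beck (1984). We may assume that the loss is at most $\varepsilon_0$, so (W) holds. Lemma A.3 and Proposition B.1(c) give $\mathcal L_\nu\ge c\|f\|_{H^{-3/2}}^2$.

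Choose $2N$ disjoint caps of radius $h=cN^{-1/2}$. At least $N$ of them contain no particle. Let $\varphi$ be the sum of nonnegative $h$-bumps with a fixed profile on these empty caps. Then $|\int\varphi\,df|\ge c$. Interpolation between $L^2$ and $H^2$ gives $\|\varphi\|_{H^{3/2}}\le Ch^{-3/2}$. Hence $\mathcal L_\nu\ge ch^3$. ∎

### G.2 Proof of Theorem 4.1

Suppose the theorem fails. Then there is a sequence of local minimizers satisfying its hypotheses, with $N\to\infty$, with $\nu\to1$ in $C^\infty$, and with loss above $\varepsilon_0$.

Condition (W) holds eventually. In the only nontrivial case, the sets $\{s(g,\cdot)>0\}$ and $\{s(g,\cdot)<0\}$ each lie in a closed hemisphere, so $\|D\|_\infty\le0.45+o(1)$.

Put $I_*=I(\pi)$. For each fixed $t\in(0,1]$, (10) gives $\int\ell(x_i,y)\,d\mu^i\le C\sqrt t\,I_*+C_t$. Consequently,
$$V_i\ge\frac cN\sum_{j\ne i}\frac1{\rho(x_i,x_j)}-C\sqrt t\,I_*-C_t,\qquad \mathcal R_i\le C(1+I_*).$$
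Choose $t$ small and apply (8) to the cluster of an index attaining $I_*$. Since $\gamma\to0$, we obtain $I_*\le C$. Summing (8) over all clusters then gives $\frac1N\sum_iV_i\le o(1)$.

Let $\mu_\infty$ be a weak subsequential limit, and let $G_0$ be the kernel for the uniform target. By (9),
$$\sup_x\int\rho_*(x,y)^{-1}d\mu_\infty(y)<\infty. \tag{22}$$
Split each $V_i$ with $\zeta(\rho_*/t)$. By Proposition B.1(b) and (10), the near integral against $\mu^i$ is at least $-C\sqrt t-o(1)$. Also $G\nu\to G_01=0$ uniformly. Passing to the limit, and then letting $t\to0$ using (22), gives
$$\iint G_0\,d\mu_\infty\,d\mu_\infty\le0 .$$

The operator $G_0$ commutes with rotations. By Lemma A.2, its eigenvalue $\lambda_n$ in each degree $n\ge1$ is positive. If $\mu_\infty^{(n)}$ is the component of degree $n$, then
$$\langle G_0E_t\mu_\infty,\mu_\infty\rangle=\sum_{n\ge1}\lambda_ne^{-t^2n(n+1)}\|\mu_\infty^{(n)}\|_2^2 .$$
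The kernels of $G_0E_t$ are bounded by $C/\rho_*$. By (22), the left side tends to $\iint G_0\,d\mu_\infty\,d\mu_\infty$ as $t\to0$. Every component must vanish, so $\mu_\infty=\sigma$.

Since $\sigma(\mathcal M_g)=0$, it follows that $D(g)\to0$ for every $g$ along the subsequence. By dominated convergence and Lemma A.3, the loss tends to zero. This is a contradiction. ∎

### G.3 Proof of Corollary 4.2

(a) Independence and $|s|\le\frac12$ give $\mathbb E\|D\|_2^2\le1/(4N)$. By Lemma A.3 and Markov's inequality, $\mathcal L_\nu(X^0)\le\varepsilon_0$ with probability at least $1-C/N$. Apply Theorem 3.2.

(b) Take $\mathcal V$ to be the segment from $1$ to $\nu$. Theorem 4.1 applies to $X^0$.

Suppose $\mathcal L_{\nu^{j-1}}(X^{j-1})\le\varepsilon_0$. The proof of Theorem 3.2 gives $\|D\|_2^2\le CN^{-3/2}$ for this target. Passing to $\nu^j$ changes $D$ by at most $1/m$, so
$$\mathcal L_{\nu^j}(X^j)\le\mathcal L_{\nu^j}(X^{j-1})\le C\big(N^{-3/2}+m^{-2}\big)\le\varepsilon_0$$
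when $m$ and $N_0$ are large enough. Induction and Theorem 3.2 complete the proof. ∎
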